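# The High-Dimensional Efficient Frontier under Intraday Seasonality: A Sharp log log n Threshold for Consistent Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much intraday seasonality is compatible with consistent estimation of the mean-variance efficient frontier. We observe $n$ independent intraday returns on $p$ assets, where $p/n\to c\in(0,1)$. The spot covariance matrix is a nonrandom trigonometric polynomial with $K$ harmonics and is otherwise unrestricted. The target is the frontier of the integrated covariance matrix. Put $\rho=\tan(\pi(1+c)/4)$ and $K^*=\log\log n/\log\rho$.

If $K\ge(1+\varepsilon)K^*$, none of the three parameters of the frontier has a uniformly consistent estimator. This holds even for normal returns with a known mean whose correlations are $O(\log p/p)$ throughout the day. If $K\le(1-\varepsilon)K^*$, we construct estimators of all three that are uniformly consistent in probability, assuming independent innovations with bounded fourth moments. For normal returns and fixed $K$, the best polynomial rate of convergence has an exponent $\alpha_K$ with $\alpha_K^{1/K}\to1/\rho$ as $K\to\infty$. In particular, a sufficiently large fixed number of harmonics rules out $\sqrt n$-consistency.

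## 1 Introduction

For a mean vector $\mu$ and a covariance matrix $\Sigma$, the efficient portfolios of Markowitz (1952) lie on the parabola $(R-R_{GMV})^2=s(V-V_{GMV})$; see Merton (1972). Here

$$
R_{GMV}=\frac{\mathbf 1'\Sigma^{-1}\mu}{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad
V_{GMV}=\frac1{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad
s=\mu'\Sigma^{-1}\mu-\frac{(\mathbf 1'\Sigma^{-1}\mu)^2}{\mathbf 1'\Sigma^{-1}\mathbf 1}
$$

are the expected return and the variance of the global minimum variance (GMV) portfolio and the slope parameter.

The law of their sample versions under normality was found by Kan and Smith (2008) and Bodnar and Schmid (2009). Bodnar, Hautsch, Okhrin and Parolya (2024) treat identically distributed returns with $p/n\to c\in(0,1)$. They obtain consistency through corrections that depend on $c$ alone, with no bounds on the spectrum of $\Sigma$. Under normality they also obtain the rate $\sqrt n$.

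Their application uses intraday returns, whose covariance matrix changes with the time of day. In their Section 4 they suggest that this should matter little, because seasonality is weaker in covariances than in variances and covariances dominate in large portfolios. We ask how far their results can be extended in this direction by any estimator. Fourier expansions are a customary description of intraday patterns (Andersen and Bollerslev, 1997), so we measure seasonality by the number $K$ of harmonics.

Seasonality that only rescales a fixed covariance matrix is well understood. It changes the bias of the sample frontier (El Karoui, 2010), and its effect on the sample covariance matrix can be removed by normalizing the returns (Zheng and Li, 2011). Cai, Hu, Li and Zheng (2020) use sparsity of the precision matrix to estimate minimum variance portfolios from high-frequency data. We assume neither proportionality nor sparsity.

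The closest work in method concerns identically distributed data with $p>n$ and a bounded condition number. Kong and Valiant (2018) and Chen, Liu and Mukherjee (2024) estimate functionals of $\Sigma^{-1}$ by polynomial approximation and U-statistics. Hong, Li and Pan (2026) give consistent estimators of such quadratic forms and note their use for the frontier. Lu (2026) determines the minimax exponent for a regression coefficient, which decays like the inverse square root of the condition number. These results do not settle our problem, in which $p<n$, the condition number is unrestricted, and the observations have different laws.

We show that consistency is lost when $K$ passes

$$
K^*=\frac{\log\log n}{\log\rho(c)},\qquad \rho(c)=\tan\frac{\pi(1+c)}4 .
$$

The reason is as follows. A trigonometric polynomial of degree $K$ can put all but a fraction of about $\rho(c)^{-2K}$ of a portfolio's risk into a part of the day that contains fewer than $p$ observations. By the sharp Remez inequality of Tikhonov and Yuditskii (2020), it cannot concentrate more. The data therefore determine $\Sigma$ only up to a condition number of about $\rho(c)^{2K}$. Inverting such a matrix takes a polynomial of degree $\rho(c)^K$, while only about $\log n$ moments can be estimated.

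The main work is the lower bound. It has to control the more than $p$ weakly informative observations that may remain in the rest of the day. It also cannot lose any power of $\log n$, since that would change the constant in $K^*$.

Section 2 states the results, with rates of convergence in Section 2.1. Section 3 concludes, and the appendix (Section 4) contains the proofs.

## 2 Consistent estimation of the efficient frontier under intraday seasonality

Throughout, $p/n\to c\in(0,1)$, $\rho=\rho(c)$, and $K$ may depend on $n$. We observe

$$
y_t=\mu+\Sigma(t/n)^{1/2}x_t,\qquad t=1,\dots,n. \tag{2.1}
$$

The frontier is that of $\mu$ and $\Sigma=\int_0^1\Sigma(u)\,du$. For $K<n$, the return over the whole day has mean $n\mu$ and covariance matrix $n\Sigma$. We use three assumptions.

**(A1)** $\Sigma(u)$ is nonrandom and positive definite for all $u$. Its entries are trigonometric polynomials of period one and degree at most $K$.

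**(A2)** The entries of $x_1,\dots,x_n$ are independent, with mean zero, variance one and fourth moments at most $M$, where $M\ge3$ is fixed.

**(A3)** For some $q\ge0$, both $\mathbf 1'\Sigma^{-1}\mathbf 1$ and $\mu'\Sigma^{-1}\mu$ lie in $[M_lp^q,M_up^q]$, where $0<M_l\le M_u$ are fixed.

The model of Bodnar et al. (2024) has $K=0$, and (A3) is their growth condition. We measure errors by

$$
\ell_R=\frac{|\hat R-R_{GMV}|}{\sqrt{V_{GMV}(1+s)}},\qquad
\ell_V=\Big|\frac{\hat V}{V_{GMV}}-1\Big|,\qquad
\ell_s=\frac{|\hat s-s|}{1+s}.
$$

Under (A3), these losses bound constant multiples of $|\hat R-R_{GMV}|$, $p^q|\hat V-V_{GMV}|$ and $p^{-q}|\hat s-s|$, which are the normalizations of that paper.

Let $\mathcal G_{K,q}$ be the class of models (2.1) with the following properties:

- The returns are normal and $\mu=(0,\dots,0,1)'$.
- (A1) holds, and (A3) holds with $M_l=1$ and $M_u=4$.
- At every time $u$, the correlation between any two assets is at most $C_0\log p/p$ in absolute value, where $C_0$ is a sufficiently large absolute constant.

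**Theorem 2.1.** *Let $1<\rho_1<\rho$. There are $K_0$ and $c_0>0$, depending only on $c$ and $\rho_1$, such that for every $q\ge0$, every sequence $K\ge K_0$ and each $\ell\in\{\ell_R,\ell_V,\ell_s\}$,*

$$
\liminf_{n\to\infty}\ \inf_{\text{estimators}}\ \sup_{\mathcal G_{K,q}}\
\mathbb P\Big(\ell\ge c_0\,n^{-\rho_1^{-K}}\Big)\ge\frac13 .
$$

In $\mathcal G_{K,q}$ every correlation moves by only $O(\log p/p)$ during the day. Entry by entry, the seasonality is thus confined almost entirely to the variances, and this gives no protection.

We next construct estimators that match the bound. Put $z_t=(1,y_t')'$ and let $\Omega=\begin{pmatrix}1&\mu'\\ \mu&\Sigma+\mu\mu'\end{pmatrix}$. Then

$$
(1,R\mathbf 1')\,\Omega^{-1}(1,R\mathbf 1')'=1+s+\frac{(R-R_{GMV})^2}{V_{GMV}}\qquad\text{for all }R. \tag{2.2}
$$

It therefore suffices to estimate quadratic forms in $\Omega^{-1}$.

Given $\rho_2>\rho$, fix $\rho_3\in(\rho,\rho_2)$. Fix also $\beta\in(c,1)$ with $\rho(\beta)<\rho_3$, and an integer $r$ with $(1-2/r)\beta>c$. Let $I_2$ and $I_3$ contain the times $t\equiv0$ and $t\equiv1\pmod r$, respectively, and let $I_1$ contain the rest. Define

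$$
P=\frac1n\sum_{t\in I_1\cup I_2}z_tz_t',\qquad \lambda=\rho_3^{-2K},\qquad D=\lambda P^{-1}.
$$

Let $T_k$ be the Chebyshev polynomial of degree $k$. For $\sigma\in(0,1/2]$ put

$$
\phi(x)=\frac{T_k\big((1+\sigma-2x)/(1-\sigma)\big)}{T_k\big((1+\sigma)/(1-\sigma)\big)},\qquad
\frac{1-\phi(x)}x=\sum_{j=0}^{k-1}\kappa_jx^j .
$$

Our estimator of $\Omega^{-1}$ is

$$
\hat\Pi=\sum_{j=0}^{k-1}\kappa_j\hat U_j,\qquad
\hat U_j=|I_3|^{-j}\sum_{t_1,\dots,t_j\in I_3\ \text{distinct}}Dz_{t_1}z_{t_1}'D\cdots Dz_{t_j}z_{t_j}'D, \tag{2.3}
$$

with $\hat U_0=D$. Substituting $\hat\Pi$ for $\Omega^{-1}$ in (2.2) defines $\hat R$, $\hat V$ and $\hat s$. They are set arbitrarily if $P$ is singular or the resulting quadratic in $R$ has no positive leading coefficient. Preconditioning U-statistics by an empirical Gram matrix from a separate sample follows Liu, Mukherjee, Newey and Robins (2017).

**Theorem 2.2.** *Let $\rho_2>\rho$ and $K=\lfloor\log\log n/\log\rho_2\rfloor$. Take $k=\lfloor\log n/(\log\log n)^2\rfloor$ and $\sigma=\sqrt\lambda/k$. Then $\max(\ell_R,\ell_V,\ell_s)\to0$ in probability, uniformly over all models satisfying (A1) and (A2).*

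The classes in (A1) increase with $K$, so the same estimators cover every smaller number of harmonics. No condition is placed on $\mu$ or on the spectrum of $\Sigma$.

**Corollary 2.1.** *If $\limsup K/K^*<1$, all three parameters of the frontier can be estimated consistently, uniformly under (A1) and (A2). If $\liminf K/K^*>1$, none of them can be estimated uniformly consistently, even over $\mathcal G_{K,q}$.*

The first claim follows from Theorem 2.2. For the second, choose $\rho_1<\rho$ with $\rho_1^K\ge\log n$ for large $n$. The error bound in Theorem 2.1 is then at least $c_0/e$.

### 2.1 Rate of convergence

Under normality, the lower bound also describes the rate below the threshold.

**Theorem 2.3.** *Let $\rho_2>\rho$. There is $K_0$, depending only on $c$ and $\rho_2$, such that the following holds for every sequence $K$ with $K_0\le K\le\log\log n/\log\rho_2$. Take $k=\lfloor\log n/(2K+1)\rfloor$ and $\sigma=\lambda/(2K+1)^2$. Then, uniformly over normal models satisfying (A1),*

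$$
\mathbb P\Big(\max(\ell_R,\ell_V,\ell_s)>n^{-\rho_2^{-K}}\Big)\to0 .
$$

For fixed $K$ and any one of the three losses, let $\alpha_K$ be the supremum of all $\alpha$ for which some estimator has loss $O_P(n^{-\alpha})$, uniformly over normal models satisfying (A1). Theorems 2.1 and 2.3 give $\rho_2^{-K}\le\alpha_K\le\rho_1^{-K}$ for all large $K$, which proves the next result.

**Corollary 2.2.** *As $K\to\infty$, $\alpha_K^{1/K}\to1/\rho$. In particular, for every $c\in(0,1)$ there is a fixed $K$ at which none of the three parameters has a uniformly $\sqrt n$-consistent estimator.*

For the ratio $c=200/375$ used by Bodnar et al. (2024), $\rho=\tan69^\circ\approx2.61$.

## 3 Conclusions

Without seasonality, $c<1$ is enough to estimate the frontier at the parametric rate under normality, however ill-conditioned $\Sigma$ is. With $K$ harmonics, the best exponent falls geometrically in $K$, and consistency ends at $K\sim\log\log n/\log\tan(\pi(1+c)/4)$. An extension of the results of Bodnar et al. (2024) to general seasonal patterns therefore needs structural assumptions. Nearly constant correlations are not a sufficient one.

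Our statements are asymptotic and concern the worst case, so they do not measure the error in any given data set. We have not made $K_0$ explicit, and we leave open the behavior inside the window $K=(1+o(1))K^*$.

## 4 Appendix

Write $\Lambda=2K+1$. The letter $C$ denotes constants that may depend on $c$, $M$ and the chosen $\rho_i$, but not on $n$ or $K$. The constant $K_0$ is increased as needed, and $n$ is large. "With high probability" means with probability tending to one, uniformly over the models considered. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms.

**Lemma 4.1.** *Let $f\ge0$ be a trigonometric polynomial of period one, degree at most $K$ and mean one, where $K\ge1$. Let $\beta\in(0,1)$.*

*a) We have $f\le\Lambda$ and $|f'|\le2\pi K\Lambda$.*

*b) The set $\{f>\rho(\beta)^{-2K}\}$ has measure greater than $\beta$ and consists of at most $K$ arcs.*

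*c) Some such $f$ satisfies $f(u)\le4\Lambda\rho(\beta)^{-2K}$ whenever $\operatorname{dist}(u,\mathbb Z)\ge\beta/2$.*

**Proof of Lemma 4.1:** Every Fourier coefficient of $f$ has modulus at most one. This and Bernstein's inequality give a).

Theorem 1.1 of Tikhonov and Yuditskii (2020) states that a trigonometric polynomial of degree at most $K$, bounded in modulus by one outside a fraction $\beta$ of the period, is bounded everywhere by

$$
T_{2K}\big(\sec(\pi\beta/2)\big)=\tfrac12\big(\rho(\beta)^{2K}+\rho(\beta)^{-2K}\big)<\rho(\beta)^{2K}.
$$

Since $\max f\ge1$, the measure bound in b) follows. A nonconstant $f$ takes each value at most $2K$ times, which bounds the number of arcs.

For c), normalize $1+T_{2K}(\sec(\pi\beta/2)\cos\pi u)$ to have mean one. This function is nonnegative and is at most $2$ on the stated set. By a), its mean is at least $\rho(\beta)^{2K}/(2\Lambda)$. ∎

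The next lemma uses the semigroup proof of entropy subadditivity (Carlen and Cordero-Erausquin, 2009), together with a sign symmetry. Let $\operatorname{Ent}(W)$ be the Kullback–Leibler divergence of the law of $W$ from the standard normal law.

**Lemma 4.2.** *Let $W=(W_0,\dots,W_L)$, with $W_i\in\mathbb R^d$, have a law that is invariant under each sign change $W_i\mapsto-W_i$. Let $F_i$ be $d\times d$ matrices with $\sum F_iF_i'\prec I$, and let $\zeta\sim\mathcal N(0,I-\sum F_iF_i')$ be independent of $W$. Then $\Theta=\sum F_iW_i+\zeta$ satisfies*

$$
\operatorname{Ent}(\Theta)\le\max_i\|F_i\|^2\operatorname{Ent}(W).
$$

**Proof of Lemma 4.2:** Let $W^t=e^{-t}W+\sqrt{1-e^{-2t}}\,G$, where $G$ is an independent standard normal vector. Then $\Theta^t=\sum F_iW_i^t+\zeta$ has the law of the same Ornstein–Uhlenbeck evolution applied to $\Theta$.

Let $(\varrho_0,\dots,\varrho_L)$ be the gradient of the log density of $W^t$ relative to the standard normal law, evaluated at $W^t$. For a smooth, compactly supported vector field $\varphi$, integration by parts in $W^t$ and in $\zeta$ gives

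$$
\mathbb E\Big\langle\sum F_i\varrho_i,\varphi(\Theta^t)\Big\rangle
=\mathbb E\big[\langle\Theta^t,\varphi(\Theta^t)\rangle-\operatorname{div}\varphi(\Theta^t)\big].
$$

Hence the corresponding gradient for $\Theta^t$ is $\mathbb E[\sum F_i\varrho_i\mid\Theta^t]$.

The vector $\varrho_i$ is odd in $W_i^t$ and even in the other blocks, so cross terms have mean zero. The relative Fisher information of $\Theta^t$ is therefore at most

$$
\sum\mathbb E|F_i\varrho_i|^2\le\max_i\|F_i\|^2\sum\mathbb E|\varrho_i|^2.
$$

By de Bruijn's identity, $\operatorname{Ent}$ is the integral of the relative Fisher information over $t>0$. Integrating gives the claim. ∎

### The construction for the lower bound

We use two priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999). In this part, fix $\beta\in(0,c)$ and $\rho_3$ with $\rho_1<\rho_3<\rho(\beta)$. Put

$$
d=p-1,\quad L=\lceil\log n\rceil,\quad m=L+1,\quad \varepsilon=\tfrac12(1-\beta/c),\quad \delta=\varepsilon c/50,\quad a_*=\varepsilon^2/80,
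$$

$$
n_1=\lfloor\beta n\rfloor+1,\quad n_2=n,\quad N=n_1+\delta n_2,\quad \eta=\max(\rho_3^{-2K},L^{-2}).
$$

Then $N\le(1-\varepsilon)d$, and $\eta\le a_*$ for $K\ge K_0$.

For $i=0,\dots,L$ let $\nu_i=\sin^2(\pi i/(2L))$ and $a_i=\eta+a_*\nu_i$. Let $\omega_0=\omega_L=1/2$, and $\omega_i=1$ otherwise. Summing over the $2L$-th roots of unity gives, for integer $k$,

$$
\sum_{i=0}^L(-1)^i\omega_i\cos(k\pi i/L)=
\begin{cases}L,&k\equiv L\pmod{2L},\\0,&\text{otherwise.}\end{cases} \tag{4.1}
$$

In particular, $\sum(-1)^i\omega_ia_i^k=0$ for $0\le k<L$.

Define $D_1=\operatorname{diag}(1-a_i)$, $D_2=\delta D_1$ and $B_l=D_l(I-D_l)^{-1}$ for $l=1,2$. Let $\pi_0$ be the law of a matrix $U=(u_0,\dots,u_L)$ with independent $\mathcal N(0,I_d/d)$ columns, and write $\Delta=U'U-I$. Since $\mathbb E_{\pi_0}\|\Delta\|_F^2=m(m+1)/d$, the event $\|\Delta\|\le d^{-1/3}$ has probability at least $1/2$. Let $\pi$ be $\pi_0$ conditioned on this event.

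Draw $U\sim\pi$ and set

$$
A_1=(I+UB_1U')^{-1},\qquad A_2=(1-\delta)I+\delta A_1 .
$$

Given $U$, let $\mathcal D$ consist of independent vectors $v_{lt}\sim\mathcal N(0,A_l)$, for $t\le n_l$ and $l=1,2$. Under hypothesis $j\in\{0,1\}$ let

$$
\theta=w+\sum_{i=0}^Lg_{ji}u_i,\qquad g_{ji}^2=\frac{\tau\omega_i}{L^2}\,1\{i\equiv j\bmod 2\}.
$$

Here $w\sim\mathcal N(0,I_d/d)$ is independent of $(U,\mathcal D)$, and $\tau\in(0,1)$ is a constant. Let $\mathbb P_j$ be the law of $(\mathcal D,\theta)$.

**Lemma 4.3.** *If $\tau$ is small enough, depending only on $c$ and $\beta$, then $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le1/4$ for large $n$.*

**Proof of Lemma 4.3:** Put $S_l=\sum_tv_{lt}v_{lt}'$ and

$$
H(a)=\Big(z(a)I+\frac{1-a}aS_1+\frac{\delta(1-a)}{1-\delta(1-a)}S_2\Big)^{-1},\qquad z(a)=d-N(1-a).
$$

Write $H_i=H(a_i)$. Then $0\prec H_i\preceq I/(\varepsilon d)$.

*Step 1: the posterior of $U$ is within divergence $Cm^2$ of a normal law.* Let $\mathbb Q$ be the law of $(\mathcal D,U)$ with density proportional to

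$$
\exp\Big(-\frac12\sum_{l,t}|v_{lt}|^2-\frac12\sum_iu_i'H_i^{-1}u_i\Big).
$$

Under $\mathbb Q$ and given $\mathcal D$, the $u_i$ are independent $\mathcal N(0,H_i)$. Given $U$, the $v_{lt}$ are independent centered normal vectors. Their covariance matrix is $A_1$ for $l=1$ and $A_2^*=(I+UB_2U')^{-1}$ for $l=2$.

Let $\psi(x)=x-\log(1+x)$. Integrate out $\mathcal D$ and use $I+B_lU'U=(I+B_l)(I+D_l\Delta)$. This shows that the $\mathbb Q$-marginal of $U$ has $\pi_0$-density proportional to $e^F$, where

$$
F=\frac12\sum_{l=1}^2n_l\operatorname{tr}\psi\big(D_l^{1/2}\Delta D_l^{1/2}\big).
$$

The function $\psi$ is convex and nonnegative, and $\psi(0)=0$. For a unit eigenvector $e$ of $D_l^{1/2}\Delta D_l^{1/2}$, apply Jensen's inequality to the spectral measure of $\Delta$ at $D_l^{1/2}e$, which has mass at most one. Summing over an eigenbasis gives

$$
\operatorname{tr}\psi\big(D_l^{1/2}\Delta D_l^{1/2}\big)\le\operatorname{tr}D_l\psi(\Delta).
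$$

Thus $0\le F\le(N/2)\operatorname{tr}\psi(\Delta)$.

Under $\pi_0$, the matrix $I+\Delta$ is Wishart, with density proportional to $\det(I+\Delta)^{-(m+1)/2}e^{-(d/2)\operatorname{tr}\psi(\Delta)}$. The multivariate gamma integral therefore gives

$$
\mathbb E_{\pi_0}e^F\le\frac{J((d-N)/2)}{J(d/2)},\qquad J(x)=e^{mx}x^{-mx}\prod_{i=0}^{m-1}\Gamma(x-i/2).
$$

Since $(\log\Gamma)'(x)\ge\log x-1/x$, for $x\ge m$ we have $-(\log J)'(x)\le\sum_{i<m}(i+2)/x\le2m^2/x$. The divergence of $\pi$ from the $\mathbb Q$-marginal of $U$ is consequently at most

$$
\log2+\log\mathbb E_{\pi_0}e^F\le\log2+2m^2\log(1/\varepsilon). \tag{4.2}
$$

By the Woodbury formula,

$$
A_2=I-\delta U(D_1^{-1}+\Delta)^{-1}U',\qquad A_2^*=I-U(D_2^{-1}+\Delta)^{-1}U'.
$$

On the support of $\pi$, both $\delta(D_1^{-1}+\Delta)^{-1}$ and $(D_2^{-1}+\Delta)^{-1}$ are within $2\|\Delta\|_F$ of $D_2$ in Frobenius norm. Also, $A_2$ and $A_2^*$ have bounded inverses. We use the bound

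$$
\operatorname{KL}\big(\mathcal N(0,A)\,\|\,\mathcal N(0,B)\big)\le\tfrac12\|A^{-1}\|\,\|B^{-1}\|\,\|A-B\|_F^2, \tag{4.3}
$$

which follows from the formula for the symmetrized divergence. It shows that the second sample contributes at most $Cn\,\mathbb E_\pi\|\Delta\|_F^2\le Cm^2$. The first sample contributes nothing.

With (4.2), the true law of $(\mathcal D,U)$ has divergence at most $Cm^2$ from $\mathbb Q$. Put $W_i=H_i^{-1/2}u_i$. The chain rule, now conditioning on $\mathcal D$, gives

$$
\mathbb E\operatorname{Ent}(W\mid\mathcal D)\le Cm^2. \tag{4.4}
$$

*Step 2: given $\mathcal D$, the vector $\theta$ is nearly normal.* Let $\Xi_j=I/d+\sum_ig_{ji}^2H_i$. The posterior of $W$ is invariant under sign changes, because $\pi$, $A_1$ and $A_2$ are. Apply Lemma 4.2 given $\mathcal D$, with

$$
F_i=g_{ji}\Xi_j^{-1/2}H_i^{1/2},\qquad \zeta=\Xi_j^{-1/2}w.
$$

Since $\|F_i\|^2\le\tau/(\varepsilon L^2)$, (4.4) yields $\mathbb E\operatorname{Ent}(\Xi_j^{-1/2}\theta\mid\mathcal D)\le C\tau$.

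Let $\tilde{\mathbb P}_j$ be the law under which $\mathcal D$ keeps its marginal and $\theta\mid\mathcal D\sim\mathcal N(0,\Xi_j)$. By Pinsker's inequality, $\operatorname{TV}(\mathbb P_j,\tilde{\mathbb P}_j)\le1/10$ when $\tau$ is small.

*Step 3: the two normal laws are close.* The matrix $A_1$ is the identity on a subspace of dimension $d-m$, and $A_2\preceq I$. We use the Gaussian singular value bounds of Davidson and Szarek (2001): the singular values of an $a\times b$ standard normal matrix, $a\ge b$, lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$. They show that, with high probability, the nonzero eigenvalues of $S_1$ are at least $\varepsilon^2d/5$ and $\|S_2\|\le5n$. We work on this event, which depends only on $\mathcal D$.

Let $a$ be complex with $|a|\le4a_*$. Then $\varepsilon d/2\le|z(a)|\le d$. Each nonzero eigenvalue of $(1-a)S_1/a$ has modulus at least $2d$. Hence $(z(a)I+(1-a)S_1/a)^{-1}$ is analytic on this disc, with a removable singularity at zero, and has norm at most $2/(\varepsilon d)$.

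The remaining term in $H(a)^{-1}$ has norm at most $10\delta n\le\varepsilon d/4$. Thus $H$ is analytic on the disc and $\|H(a)\|\le4/(\varepsilon d)$.

All $a_i$ are at most $2a_*$, and (4.1) cancels the first $L$ Taylor coefficients. Cauchy's estimates give

$$
\|\Xi_0-\Xi_1\|=\frac\tau{L^2}\Big\|\sum_i(-1)^i\omega_iH(a_i)\Big\|\le\frac{C2^{-L}}d .
$$

Since $\Xi_j\succeq I/d$, (4.3) bounds the divergence between the two normal laws by $Cd\,4^{-L}\to0$. Hence $\operatorname{TV}(\tilde{\mathbb P}_0,\tilde{\mathbb P}_1)\to0$, and the triangle inequality finishes the proof. ∎

**Lemma 4.4.** *Let $h=\theta'(A_1+\eta I)^{-1}\theta$, with $\tau$ small and $K\ge K_0$. There are numbers $h_0,h_1\in[1/2,2]$ and a constant $c_1>0$ such that*

$$
h_0-h_1\ge c_1n^{-\rho_1^{-K}},
$$

*and $|h-h_j|\le CL^6d^{-1/3}$ with high probability under hypothesis $j$.*

**Proof of Lemma 4.4:** Put

$$
h_j=\frac1{1+\eta}+\sum_i\frac{g_{ji}^2}{2\eta+a_*\nu_i}.
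$$

Since $\eta\ge L^{-2}$ and $\nu_i\ge(i/L)^2$, the sum is at most $\tau(1/4+2/a_*)$. So $h_j\in[1/2,2]$ for small $\tau$.

The matrix $U_0=U(U'U)^{-1/2}$ has orthonormal columns, and $\|U-U_0\|\le d^{-1/3}$. Both $\|B_1\|$ and $1/\eta$ are at most $L^2$. Replacing $U$ by $U_0$ in $A_1$ and $\theta$ therefore changes $h$ by at most $CL^6d^{-1/3}$ when $|w|\le2$.

After this replacement, $A_1$ has eigenvalue $a_i$ on the $i$-th column of $U_0$ and eigenvalue one on the orthogonal complement. With high probability, $|U_0'w|$ and $\big||w|^2-1\big|$ are at most $d^{-1/3}$. This proves the approximation of $h$.

Define $\gamma>0$ by $\sinh^2(\gamma/2)=2\eta/a_*$, so that $\gamma\le C\sqrt\eta$. Then

$$
2\eta+a_*\nu_i=\frac{a_*}2\big(\cosh\gamma-\cos(\pi i/L)\big),\qquad
\frac{\sinh\gamma}{\cosh\gamma-\cos x}=\sum_{k\in\mathbb Z}e^{-|k|\gamma}\cos kx .
$$

By (4.1) and $L\sinh\gamma\le\sinh L\gamma$,

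$$
h_0-h_1=\frac{2\tau}{a_*L\sinh\gamma\,\sinh L\gamma}\ge\tau e^{-2L\gamma}.
$$

Finally, $L\gamma\le C(1+\rho_3^{-K}\log n)$, and $2C\rho_3^{-K}\le\rho_1^{-K}$ for $K\ge K_0$. ∎

**Proof of Theorem 2.1:** Take $f$ from Lemma 4.1c. For $K\ge K_0$, we have $f\le\delta\eta$ outside the arc $\operatorname{dist}(u,\mathbb Z)<\beta/2$. This arc contains at most $n_1$ sampling times.

From $\mathcal D$ we generate independent vectors

$$
\tilde y_t\sim\mathcal N\big(0,f(t/n)A_1+\eta I\big)
$$

without knowing $U$. For a time in the arc, multiply an unused vector of the first sample by $\sqrt{f(t/n)}$ and add $\mathcal N(0,\eta I)$ noise. For any other time, multiply $v_{2t}$ by $\sqrt{f(t/n)/\delta}$ and add isotropic normal noise of variance $\eta-f(t/n)(1-\delta)/\delta\ge0$.

Draw $O$ uniformly among the orthogonal matrices that map $\theta/|\theta|$ to $\mathbf 1_d/\sqrt d$. Let $T$ be the positive multiple of $O$ with $T\theta=p^{-q/2}\mathbf 1_d$. The returns of the first $d$ assets are $T\tilde y_t$. The last asset has independent $\mathcal N(1,p^{-q})$ returns.

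Given $(U,\theta,O)$, this is a normal model satisfying (A1), with $\mu=(0,\dots,0,1)'$. It has $\mathbf 1'\Sigma^{-1}\mathbf 1=p^q(1+h)$ and $\mu'\Sigma^{-1}\mu=\mathbf 1'\Sigma^{-1}\mu=p^q$. Therefore

$$
R_{GMV}=p^qV_{GMV}=1-p^{-q}s=\frac1{1+h}. \tag{4.5}
$$

By Lemma 4.4, (A3) holds with $M_l=1$ and $M_u=4$ with high probability.

To bound the correlations, note that $0\preceq I-OA_1O'\preceq\Pi$. Here $\Pi$ projects onto the span of $\mathbf 1_d$ and a uniformly distributed $m$-dimensional subspace of $\mathbf 1_d^\perp$. Chi-square tail bounds and a union bound give $\max_i\Pi_{ii}=O(\log p/p)$ with high probability, with an absolute constant. The same bound then holds for all entries of $I-OA_1O'$, and hence for all spot correlations. Thus both priors give mass $1-o(1)$ to $\mathcal G_{K,q}$.

The returns are obtained from $(\mathcal D,\theta)$ by the same randomization under both hypotheses. By Lemma 4.3, the two error probabilities of any test based on the returns sum to at least $3/4$.

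On the other hand, (4.5) turns an estimator of any one parameter with loss $\ell$ into an estimator of $1/(1+h)$ with error at most $2\ell$. Choose $K_0$ so that $\rho_1^{-K_0}\le1/4$. Then the approximation error in Lemma 4.4 is $o(h_0-h_1)$, while $1/(1+h_0)$ and $1/(1+h_1)$ differ by at least $(h_0-h_1)/9$.

Consider the test that selects the nearer of these two values. Outside an event of probability $o(1)$, it is correct whenever $\ell<(c_1/50)\,n^{-\rho_1^{-K}}$. Under one of the priors this inequality must therefore fail with probability at least $3/8-o(1)$. The theorem follows with $c_0=c_1/50$. ∎

### The upper bounds

From now on $\beta$, $r$, $\rho_3$ and $\lambda$ are as in Section 2, and $K_0\le K\le\log\log n/\log\rho_2$. In particular, $\Lambda$ and $1/\lambda$ are $n^{o(1)}$.

If every $z_t$ is replaced by $Tz_t$ with $T$ invertible, then $\hat\Pi$ becomes $(T')^{-1}\hat\Pi T^{-1}$. We may therefore analyze the estimator in the coordinates

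$$
z_t=\big(1,\ (y_t-\mu)'\Sigma^{-1/2}\big)',
$$

in which $\Omega=I$. Put $\Omega_t=\mathbb Ez_tz_t'$. For each unit vector $v$, the numbers $v'\Omega_tv$ are the values at $t/n$ of a polynomial as in Lemma 4.1. Hence $\|\Omega_t\|\le\Lambda$, and the average of $\Omega_t$ over $I_2$ or over $I_3$ is within $C\Lambda^2/n$ of $I$. By (A2), for nonrandom $v$ and symmetric $A$,

$$
\mathbb E(v'z_t)^4\le C\Lambda^2|v|^4,\qquad \operatorname{Var}(z_t'Az_t)\le C\Lambda^2\|A\|_F^2. \tag{4.6}
$$

**Lemma 4.5.** *Under (A1) and (A2), $P\succeq\lambda I$ with high probability.*

**Proof of Lemma 4.5:** The first step is a leave-one-out argument in the style of Bai and Zhou (2008). The second uses truncation and contraction, as in Koltchinskii and Mendelson (2015).

*Step 1.* Let $S=n^{-1}\sum_{t\in I_1}z_tz_t'$ and $G=(S+2\lambda I)^{-1}$. Let $G_t$ be the same resolvent without observation $t$. Put $\xi_t=z_t'G_tz_t/n$ and $e_t=\mathbb E\xi_t$.

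Replacing one observation changes $\operatorname{tr}(\Omega_tG_t)$ by at most $\Lambda/\lambda$. By (4.6) and the Efron–Stein inequality, $\operatorname{Var}\xi_t\le C\Lambda^2/(\lambda^2n)$.

The Sherman–Morrison formula gives

$$
I=2\lambda G+\frac1n\sum_{t\in I_1}\frac{z_tz_t'G_t}{1+\xi_t}. \tag{4.7}
$$

Taking traces and expectations shows that $\sum e_t/(1+e_t)\le p+o(n)$. Fix $\varepsilon>0$ with $(1-2/r)\beta\ge(1+\varepsilon)c+2\varepsilon$. Then at most $(1+\varepsilon)p+o(n)$ indices have $e_t>1/\varepsilon$.

Now take expectations in (4.7) itself. By Hölder's inequality and (4.6), replacing $\xi_t$ by $e_t$ costs at most $C\Lambda^2\lambda^{-2}n^{-1/2}=o(1)$ in spectral norm. Moreover, $\|\mathbb E(G_t-G)\|\le\Lambda/(\lambda^2n)$. Thus

$$
\|B\,\mathbb EG-I\|\to0,\qquad B=2\lambda I+\frac1n\sum_{t\in I_1}\frac{\Omega_t}{1+e_t}.
$$

For a unit vector $v$, Lemma 4.1b gives at least $(1-2/r)\beta n-CK$ indices $t\in I_1$ with $v'\Omega_tv>\rho(\beta)^{-2K}$. At least $\varepsilon n$ of them have $e_t\le1/\varepsilon$. Hence $B\succeq\varepsilon^2(1+\varepsilon)^{-1}\rho(\beta)^{-2K}I$, and so $\|\mathbb EG\|\le C\rho(\beta)^{2K}$.

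The Efron–Stein inequality also gives $\operatorname{Var}\operatorname{tr}(2\lambda G)\le Cn$. With high probability, therefore,

$$
n^{-1}\operatorname{tr}(2\lambda G)\le C\big(\rho(\beta)/\rho_3\big)^{2K}+n^{-1/3}. \tag{4.8}
$$

*Step 2.* Condition on the observations in $I_1$ and assume (4.8). Let $\tilde S=|I_2|^{-1}\sum_{t\in I_2}z_tz_t'$. Consider the ellipsoid

$$
\mathcal E=\big\{v:\ |v|^2+v'Sv/(2\lambda)\le1\big\},
$$

which lies in the unit ball. For $b>0$ put

$$
Z(v)=|I_2|^{-1}\sum_{t\in I_2}\min\big((v'z_t)^2,b^2\big)\le v'\tilde Sv.
$$

If $b$ is a large constant multiple of $\Lambda$, then (4.6) gives $\mathbb EZ(v)\ge|v|^2-1/4$ on $\mathcal E$. The function $\min(x^2,b^2)$ is $2b$-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality give

$$
\mathbb E\sup_{v\in\mathcal E}\big(\mathbb EZ(v)-Z(v)\big)\le Cb\sqrt{n^{-1}\operatorname{tr}(2\lambda G)}\le\frac18
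$$

for $K\ge K_0$. The supremum has variance at most $b^4/|I_2|\to0$.

So, with high probability, $v'\tilde Sv\ge|v|^2-1/2$ on $\mathcal E$. On the boundary of $\mathcal E$ this implies

$$
v'\big(\tilde S+S/(2\lambda)\big)v\ge\tfrac12\ge\tfrac12|v|^2.
$$

By homogeneity, $S+2\lambda\tilde S\succeq\lambda I$. Since $|I_2|/n\ge2\lambda$ for $K\ge K_0$, the lemma follows. ∎

**Lemma 4.6.** *Condition on $D$ and suppose that $\|D\|\le1$. For a nonrandom unit vector $v$ and $1\le j\le\log n$,*

$$
\mathbb E\big(v'(\hat U_j-D^{j+1})v\big)^2\le\frac{j!\,(C\Lambda)^{2j}}n .
$$

*For normal returns the factor $j!$ can be omitted.*

**Proof of Lemma 4.6:** Write $z_tz_t'=\Omega_t+E_t$ and $n_3=|I_3|$. Expand $v'\hat U_jv$ into $2^j$ sums, according to the set $\mathcal J$ of positions that carry a factor $E_t$.

For $\mathcal J=\emptyset$, dropping the requirement of distinct indices costs at most $j^2\Lambda^j/n_3$. Replacing the average of the $\Omega_t$ by $I$ then costs at most $Cj\Lambda^{j+1}/n$. What remains is $v'D^{j+1}v$.

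Let $|\mathcal J|=l\ge1$. A summand has the form

$$
\chi(\mathbf t)=v'N_0E_{s_1}N_1\cdots E_{s_l}N_lv,
$$

where $s_1,\dots,s_l$ are distinct and the $N_i$ are nonrandom with $\prod\|N_i\|\le\Lambda^{j-l}$. We have $\mathbb E\chi(\mathbf t)\chi(\mathbf t')=0$ unless $(s_i')$ is a permutation of $(s_i)$. Each permutation accounts for at most $n_3^{2j-l}$ pairs $(\mathbf t,\mathbf t')$.

By (4.6), for nonrandom $w$,

$$
\mathbb E|E_tw|^2\le C\Lambda^2p|w|^2,\qquad \mathbb E(v'E_tw)^2\le C\Lambda^2|w|^2.
$$

Successive conditioning gives $\mathbb E\chi(\mathbf t)^2\le(C\Lambda)^{2j}p^{l-1}$. By the Cauchy–Schwarz inequality, the normalized sum has second moment at most $l!\,(C\Lambda)^{2j}p^{l-1}/n_3^l$. Since $p/n_3\le C$, the first claim follows.

For normal returns, let $\Omega_*=(\mathbb Ez_t)(\mathbb Ez_t)'$, which has norm one. Then

$$
\mathbb E(E_t)_{ab}(E_t)_{a'b'}=(\Omega_t)_{aa'}(\Omega_t)_{bb'}+(\Omega_t)_{ab'}(\Omega_t)_{ba'}-2(\Omega_*)_{aa'}(\Omega_*)_{bb'} .
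$$

Thus $\mathbb E\chi(\mathbf t)\chi(\mathbf t')$ is a sum of $3^l$ terms with coefficients of modulus at most $2^l$. Each term is a product of two bilinear forms in $v$ and of some traces. The traces alternate between the $l-1$ inner matrices $N_i$ and the $l-1$ inner matrices $N_i'$ of the two summands. A trace contains only two of these matrices only if some pair of times is adjacent in both orderings. Every other trace contains at least four.

Suppose that the permutation separates exactly $b$ of the $l-1$ adjacent pairs. Then there are at most $l-1-b/2$ traces, and

$$
|\mathbb E\chi(\mathbf t)\chi(\mathbf t')|\le6^l\Lambda^{2j}(p+1)^{l-1-b/2}.
$$

Such a permutation is obtained by cutting the sequence into $b+1$ runs, then ordering and orienting them. Their number is at most

$$
\binom{l-1}b(b+1)!\,2^{b+1}\le2(4l)^b.
$$

Since $\sum_b2(4l/\sqrt p)^b\le4$, the factor $l!$ is replaced by a constant. ∎

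**Proof of Theorems 2.2 and 2.3:** Standard bounds for Chebyshev polynomials give $|\phi|\le1$ on $[0,1]$ and $|\phi|\le2e^{-2k\sqrt\sigma}$ on $[\sigma,1]$. Cauchy's estimate on the unit circle gives $|\kappa_j|\le C^k$.

By Lemma 4.5 we may assume that $0\prec D\preceq I$. The matrix $D$ is independent of the observations in $I_3$, and $\sum\kappa_jD^{j+1}=I-\phi(D)$. Hence

$$
v'(\hat\Pi-I)v=-v'\phi(D)v+\sum_j\kappa_j\,v'(\hat U_j-D^{j+1})v. \tag{4.9}
$$

In the setting of Theorem 2.2, $k\log(k\Lambda)=o(\log n)$. By Lemma 4.6, the sum in (4.9) is $O_P(n^{-1/3})$. An eigenvalue of $D$ below $\sigma$ corresponds to an eigenvalue of $P$ above $\lambda/\sigma$, so

$$
|v'\phi(D)v|\le2e^{-2k\sqrt\sigma}+(\sigma/\lambda)\,v'Pv .
$$

Now $\mathbb Ev'Pv\le1$, and $k\sqrt\lambda\to\infty$ because $\rho_3<\rho_2$. Since $k^2\sigma=k\sqrt\lambda$ and $\sigma/\lambda=1/(k\sqrt\lambda)$, both terms tend to zero in probability.

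In the setting of Theorem 2.3, $(C\Lambda)^k\le n^{1/10}$ for $K\ge K_0$. The sum in (4.9) is therefore again $O_P(n^{-1/3})$.

For a unit vector $v$, normality implies that $v'Pv$ is stochastically dominated by $2+2\Lambda\chi_n^2/n$. A union bound over a $1/4$-net gives $\|P\|\le C\Lambda\le\Lambda^2$ with high probability. On this event $D\succeq\sigma I$. With $\epsilon_n=n^{-\rho_2^{-K}}\le1/e$ and $K\ge K_0$, we obtain

$$
\|\phi(D)\|\le2\exp\big(-\rho_3^{-K}\Lambda^{-2}\log n\big)\le2\epsilon_n^5\le\epsilon_n/20 .
$$

We also have $n^{-1/3}=o(\epsilon_n)$ once $\rho_2^{-K_0}\le1/4$.

It remains to pass to the frontier. In the original coordinates, (2.2) shows that

$$
f_1=(1+s)^{-1/2}(1,R_{GMV}\mathbf 1')',\qquad f_2=V_{GMV}^{1/2}(0,\mathbf 1')'
$$

are orthonormal for the inner product given by $\Omega^{-1}$. They become nonrandom orthonormal vectors in the normalized coordinates.

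Let $\Psi$ be the $2\times2$ matrix with entries $f_a'(\hat\Pi-\Omega^{-1})f_b$. By polarization, $\|\Psi\|\to0$ in probability in the first setting, and $\|\Psi\|\le\epsilon_n/10$ with high probability in the second. Completing the square gives

$$
\frac{V_{GMV}}{\hat V}=1+\Psi_{22},\qquad
\ell_R=\frac{|\Psi_{12}|}{1+\Psi_{22}},\qquad
\ell_s=\Big|\Psi_{11}-\frac{\Psi_{12}^2}{1+\Psi_{22}}\Big| .
$$

All three losses are at most $2\|\Psi\|$ when $\|\Psi\|\le1/2$. This proves both theorems. ∎
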